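# Maximal variation of martingales with fixed terminal distribution: convergence without convexity, and error estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The problem of maximal $V$-variation consists in maximizing the expected sum of a functional $V$ of the conditional laws of the increments, over $\mathbb R^d$-valued martingales of length $n$ whose terminal law is dominated by $\mu$. Gensbittel proved, under five assumptions on $V$, that the normalized value tends to that of a covariance control problem. We show that two of them suffice: positive homogeneity, and Lipschitz continuity for a Wasserstein distance of order $p\in(1,2)$. The error is then $O(n^{-(2-p)/4})$, uniformly over laws $\mu$ with bounded second moment. If $V$ is a supremum of maximal covariances against centered laws with bounded moments of order $q>2$, the uniform error is $O(n^{-1/2})$ for $q\ge4$ and $O((n\log n)^{-(q-2)/4})$ for $q<4$. These last two orders are attained within that class in every dimension.

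*Key words and phrases.* Maximal variation, stochastic control, repeated games, rate of convergence.

## 1. Introduction

This paper concerns the discrete-time approximation of the covariance control problem
$$W(\mu)\triangleq\sup_X\Pi(X),\qquad \Pi(X)\triangleq\mathbb E\int_0^1 r\Big(\frac{d}{ds}\langle X\rangle_s\Big)ds. \tag{1}$$
Here $\mu$ is a law on $\mathbb R^d$ with finite second moment. The supremum runs over continuous martingales with absolutely continuous quadratic variation whose terminal law satisfies $[\![X_1]\!]\preceq\mu$ in the convex order. The discrete problems behind (1) describe how an informed player releases information in a repeated game. They were studied in dimension one by Mertens and Zamir [16] and De Meyer [5, 6], and in any dimension by Gensbittel [11].

**The problem of maximal variation.** Let $V$ be a real function on the set $\Delta_0^2$ of centered laws with finite second moment. Put
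$$V_n(\mu)\triangleq\frac1{\sqrt n}\sup\ \mathbb E\sum_{k=1}^nV\big([\![L_k-L_{k-1}\mid L_1,\dots,L_{k-1}]\!]\big),$$
where $(L_k)$ runs over martingales with $[\![L_n]\!]\preceq\mu$, and $L_0=\mathbb EL_1$. The corresponding integrand in (1) is
$$r(P)\triangleq\sup\{V(\nu):\nu\in\Delta_0^2,\ \operatorname{cov}\nu=P\}.$$

**Assumptions on $V$.** The following conditions are used in [11].

- (A1) $V\ge0$, and every line through the origin carries a law at which $V>0$.
- (A2) $|V(\mu)-V(\nu)|\le\gamma\,d_p(\mu,\nu)$ for some $p\in[1,2)$, where $d_p$ is the Wasserstein distance.
- (A3) $V([\![\lambda\xi]\!])=\lambda V([\![\xi]\!])$ for $\lambda>0$.
- (A4) $V$ is concave with respect to mixtures.
- (A5) $X\mapsto r(\operatorname{cov}X)$ is quasiconvex on $L^2$.

Let $\mathcal C(\mu,\nu)\triangleq\max\{\mathbb E\langle X,Z\rangle:X\sim\mu,\ Z\sim\nu\}$. The main theorem of [11] (Theorem 1.3, with Lemma 3.6) states that under A1–A5,
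$$\lim_nV_n(\mu)=W(\mu)=\max_Z\ \mathcal C(\mu,[\![Z_1]\!]). \tag{2}$$
In this formula $Z$ is a continuous martingale started at $0$, and $d\langle Z\rangle_s/ds$ lies in a compact convex set $\Gamma$ built from $r$. The proof goes through compactness and gives no error estimate.

**Main results.** Our first theorem removes A1, A4 and A5 and provides a rate.

**Theorem 1.1.** *Assume only A2, with $1<p<2$, and A3. Let $q=p/(p-1)$. For every $n\ge1$ and every $\mu$ with finite second moment,*
$$|V_n(\mu)-W(\mu)|\le C_d\sqrt q\,\gamma\,\|\mu\|_2\ n^{-(2-p)/4},$$
*where $C_d$ depends only on $d$.*

If A2 holds with $p=1$, it holds with $p=1+1/\log n$, and the error is $O(n^{-1/4}\sqrt{\log n})$. The value $p=2$ must be excluded. Indeed, take $d=1$, $V=\|\cdot\|_2$ and $\mu$ uniform on $\{-1,1\}$. The martingale with $|L_k|=\sqrt{k/n}$ gives $V_n(\mu)=1$, whereas $W(\mu)=\sqrt{2/\pi}$.

The second theorem determines the worst-case order of the error for the functionals
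$$V(\mu)=\sup_{\nu\in I}\mathcal C(\mu,\nu),\qquad\emptyset\ne I\subset\Delta_0^2,\quad\sup_{\nu\in I}\|\nu\|_q<\infty,\quad 2<q<\infty. \tag{3}$$
No convexity or nondegeneracy is required of $I$. This class contains the examples given in [11]. In particular it contains the $L^p$-norm, for which $I=\{[\![\zeta-\mathbb E\zeta]\!]:\|\zeta\|_q\le1\}$. Define
$$\eta_q(n)\triangleq\begin{cases}(n\log(n+1))^{-(q-2)/4}&\text{if }2<q<4,\\ n^{-1/2}&\text{if }q\ge4.\end{cases}$$

**Theorem 1.2.** *(i) If $V$ has the form (3), there is $C=C(I,q)$ such that, for all $n$ and all $\mu$ with finite second moment,*
$$|V_n(\mu)-W(\mu)|\le C\,\|\mu\|_2\,\eta_q(n).$$

*(ii) Let $d\ge1$, $q>2$ and $I=\{\nu\in\Delta_0^2:\operatorname{cov}\nu\le\mathrm{Id},\ \|\nu\|_q\le2\}$. There is $c>0$ such that, for all large $n$,*
$$\sup_{\|\mu\|_2\le1}\big(V_n(\mu)-W(\mu)\big)\ge c\,\eta_q(n).$$

The upper estimate $V_n\le W+C\|\mu\|_2\eta_q(n)$ also holds under A1–A5, with $q$ conjugate to $p>1$ (Remark 4.6). We do not know whether the exponent in Theorem 1.1 is optimal under A2 and A3 alone.

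The last expression in (2) does not survive the removal of A5. This is why Theorem 1.1 is stated with (1).

**Proposition 1.3.** *Assume A2–A4. If $W=\sup_{\nu\in\mathcal A}\mathcal C(\cdot,\nu)$ for some $\mathcal A\subset\Delta_0^2$, then A5 holds. For $d=2$ there is a functional satisfying A1–A4 but not A5.*

**Earlier estimates and method.** By duality, the class (3) is related to Peng's central limit theorem under sublinear expectations, for which several rates are known under third moments. Krylov [15] obtained $n^{-1/6}$, allowing degenerate variances; see also Huang and Liang [12]. In dimension one, the rate $n^{-1/2}\log n$ is due to Fang, Peng, Shao and Song [10] for convex test functions, and to Song [18] for nondegenerate variances. These bounds concern Lipschitz test functions, which correspond here to compactly supported $\mu$.

When $I$ is a single law, the error is bounded by the $d_2$-distance in the classical central limit theorem. Rio [17] and Bonis [2] proved the rate $n^{-(q-2)/4}$ for that distance when $q\le4$, and Bonis [3] pointed out the logarithmic gain when $q<4$. Fang, Koike and Su [9] give Wasserstein bounds for martingales with a Gaussian limit. In Theorem 1.2 the covariances are controlled and may be singular, and the limiting laws need not be Gaussian.

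Our proofs treat $W$ itself as a functional of the same kind as $V$. It is a fixed point of the discrete problem, so it suffices to compare two discrete problems with the same horizon, one step at a time, as in Lindeberg's method. We regularize value functions by convolution, an idea of Krylov [14] developed by Barles and Jakobsen [1]. Section 4 also uses De Meyer's duality [4] and the auxiliary martingales of [11, Lemma 2.10]. There, third moments are cancelled by letting the covariance of the regularizing kernel move randomly. This plays the part of the random clock of the Skorokhod embedding used in [6].

Section 2 collects properties of the discrete problem. Section 3 proves Theorem 1.1 and Proposition 1.3, and Section 4 proves Theorem 1.2. Three technical lemmas are proved in the appendix.

**Glossary of notations.**

- $\Delta^2$ is the set of laws with finite second moment, $\mu(f)=\int f\,d\mu$, and $\|\mu\|_q=\mu(|\cdot|^q)^{1/q}$.
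- $L_0^2$ denotes the centered square-integrable random vectors. Laws and conditional laws are written $[\![X]\!]$ and $[\![X\mid\mathcal F]\!]$.
- Probability spaces are extended when necessary. By Strassen's theorem, an $\mathcal F$-measurable $X$ with $[\![X]\!]\preceq\mu$ can then be written $\mathbb E[L\mid\mathcal F]$ with $L\sim\mu$.
- $V$ is extended to $\Delta^2$ by centering, and $V(X)$ means $V([\![X-\mathbb EX]\!])$.
- $V$ is *admissible* if it satisfies A2, with $1<p<2$, and A3. Then $q=p/(p-1)$.
- Matrices and tensors carry the Euclidean norm, and $N$ is a standard Gaussian vector. Positive constants $C,c$ may change from line to line.

## 2. Properties of the discrete-time problem

Throughout this section $V$ is admissible.

### 2.1. The auxiliary functions $r$ and $h$

For a positive definite matrix $A$, let
$$h_V(A)\triangleq\sup_{\xi\in L_0^2}\Big\{V(\xi)-\tfrac12\mathbb E\langle A\xi,\xi\rangle\Big\}=\sup_{P\ge0}\Big\{r(P)-\tfrac12\operatorname{Tr}(AP)\Big\}. \tag{4}$$

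**Lemma 2.1.** *The function $r$ is nonnegative and nondecreasing. It satisfies $r(\lambda P)=\sqrt\lambda\,r(P)$, and $M\mapsto r(MM^T)$ is $\gamma$-Lipschitz. The first supremum in (4) is attained at some $\xi$ with $\|A\xi\|_q\le2\gamma$.*

*Proof.* We have $V(0)=0$, hence $|V(\xi)|\le\gamma\|\xi\|_p$ on $L_0^2$. Suppose $\operatorname{cov}\xi\le P$. Add to $\xi$ an independent vector equal to $t^{-1/2}(P-\operatorname{cov}\xi)^{1/2}N$ with probability $t$, and to $0$ otherwise. The sum has covariance $P$ and tends to $\xi$ in $L^p$ as $t\to0$. Thus $r(P)=\sup\{V(\xi):\operatorname{cov}\xi\le P\}$, and consequently
$$r(MM^T)=\sup\{V(M\xi):\operatorname{cov}\xi\le\mathrm{Id}\}.$$
The properties of $r$ follow.

A maximizing sequence in (4) is bounded in $L^2$, so its laws have a $d_p$-convergent subsequence. The limit $\xi$ is a maximizer by A2 and Fatou's lemma. Comparing $\xi$ with $\xi\pm t\zeta$ as $t\to0$ gives $|\mathbb E\langle A\xi,\zeta\rangle|\le\gamma\|\zeta\|_p$ for bounded centered $\zeta$. Centering at most doubles the $L^p$-norm, so $\|A\xi\|_q\le2\gamma$. □

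### 2.2. Changing the filtration

For a martingale $(L_k,\mathcal F_k)_{0\le k\le n}$, with $\mathcal F_0$ not necessarily trivial, put
$$\Psi_n[V](L)\triangleq\mathbb E\sum_{k=1}^nV([\![L_k-L_{k-1}\mid\mathcal F_{k-1}]\!]).$$
Let $V_n^+(\mu)$ be the supremum of $n^{-1/2}\Psi_n[V](L)$ over all such martingales with $[\![L_n]\!]\preceq\mu$. Let $V_n^-(\mu)$ be the same supremum restricted to finite $\sigma$-fields.

**Lemma 2.2.** *The functions $V_n^\pm$ are concave, nondecreasing for $\preceq$ and $\gamma$-Lipschitz for $d_2$. They satisfy $0\le V_n^\pm(\mu)\le\gamma\|\mu\|_2$. For $n\ge2$,*
$$V_{n-1}^-(\mu)-2\gamma\|\mu\|_2\,n^{-1/2}\le V_n(\mu)\le V_n^+(\mu). \tag{5}$$

*Proof.* For two martingales in the same filtration, A2 and the Cauchy–Schwarz inequality give
$$|\Psi_n[V](L)-\Psi_n[V](L')|\le\gamma\sqrt n\,\|L_n-L'_n\|_2. \tag{6}$$
The bounds follow by comparison with constant martingales. Monotonicity is clear. Concavity follows by choosing between two martingales with an $\mathcal F_0$-measurable coin. For the Lipschitz property, write $L_n=\mathbb E[L\mid\mathcal F_n]$ with $L\sim\mu$, couple $L$ optimally with $L'\sim\mu'$, and apply (6) to $L'_k=\mathbb E[L'\mid\mathcal F_k]$.

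Only the first inequality in (5) remains. We may assume that $\mu$ is centered and not a Dirac mass. Take a martingale feasible for $V_{n-1}^-(\mu)$, index it by $1,\dots,n$, and add $L_0=0$ with $\mathcal F_0$ trivial. The added term is at least $-\gamma\|\mu\|_2$. We now perturb $L$ so that its filtration becomes the natural one.

Conditioning a variable of law $\mu$ on a suitable event of probability $1/2$ gives $e\ne0$ with $\frac12(\delta_e+\delta_{-e})\preceq\mu$. Hence $\mu$ dominates every centered law on the segment $[-e,e]$. Choose variables $c_k\in(0,1/n]$ generating $\mathcal F_k$, and independent fair signs $s_k$, independent of $\mathcal F_n$. The martingale $M_k=\sum_{j\le k}s_jc_je$ generates the filtration $\mathcal G_k=\mathcal F_k\vee\sigma(s_1,\dots,s_k)$.

For $0<\lambda<1$, the process $L^\lambda=(1-\lambda)L+\lambda M$ is a $\mathcal G$-martingale with $[\![L_n^\lambda]\!]\preceq\mu$. Two distinct atoms of $\mathcal G_k$ give the same path $(L_j^\lambda)_{j\le k}$ for at most one $\lambda$. So $\mathcal G$ is the natural filtration of $L^\lambda$ for all small $\lambda>0$. Passing from $\mathcal F$ to $\mathcal G$ does not change $\Psi_n[V](L)$. Letting $\lambda\to0$ in (6), we obtain
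$$\sqrt n\,V_n(\mu)\ge\sqrt{n-1}\,V_{n-1}^-(\mu)-\gamma\|\mu\|_2,$$
which implies (5). □

## 3. Convergence to the control problem

### 3.1. The control problem as a fixed point

The function $W$ is invariant under translations. Write $W_n^\pm$ for the quantities of Section 2.2 with $W$ in place of $V$.

**Proposition 3.1.** *If $V$ is admissible, then $W$ is admissible with constant $C_d\sqrt q\,\gamma$. Moreover $h_W=h_V$, and $W_n^-\le W\le W_n^+$ for all $n$.*

*Proof. Step 1: Brownian martingales.* Let $W^B$ be the supremum (1) restricted to martingales of the natural filtration of a $d$-dimensional Brownian motion $B$. It satisfies A3.

Let $\mu,\mu'\in\Delta_0^2$, and let $X=\int\sigma\,dB$ be feasible for $\mu$. Choose $L\sim\mu$ and $L'\sim\mu'$ with $\mathbb E[L\mid B]=X_1$ and $\|L-L'\|_p=d_p(\mu,\mu')$. Write $X'_1=\mathbb E[L'\mid B]=\int_0^1\sigma'dB$; the martingale $X'$ is feasible for $\mu'$. Set
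$$Z=\int_0^1\frac{\sigma-\sigma'}{|\sigma-\sigma'|}\,dB,\qquad 0/0=0.$$
Its coordinates have quadratic variation at most $1$, so $\|Z\|_q\le C_d\sqrt q$. By Lemma 2.1,
$$\Pi(X)-\Pi(X')\le\gamma\,\mathbb E\int_0^1|\sigma-\sigma'|\,ds=\gamma\,\mathbb E\langle L-L',Z\rangle\le C_d\sqrt q\,\gamma\,d_p(\mu,\mu').$$
Thus $W^B$ is admissible.

*Step 2: $W=W^B$.* This is the usual passage from weak to strong controls (compare [8]). Any feasible $X$ can be written $X_0+\int\sigma\,dB$ in a larger filtration for which $B$ is a Brownian motion [13, Theorem 3.4.2]. Approximate $\sigma$ in $L^2(ds\otimes d\mathbb P)$ by an adapted step process $\sigma'$ vanishing on an initial interval $[0,t_1]$. Put $X'=X_0+\int\sigma'dB$.

The Brownian path on $[0,t_1]$ supplies a sequence of independent uniform variables. Use them to draw $X_0$ and the successive values of $\sigma'$ from their conditional laws, given the previous draws and the Brownian increments on the previous steps after $t_1$. This produces a Brownian martingale with terminal law $[\![X'_1]\!]$ whose integrand after $t_1$ has the law of $\sigma'$. Since $r\ge0$, we get $W^B([\![X'_1]\!])\ge\Pi(X')$. By Step 1 and Lemma 2.1, passing to the limit gives $W^B(\mu)\ge W^B([\![X_1]\!])\ge\Pi(X)$.

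*Step 3: $h_W=h_V$.* The choice $X=P^{1/2}B$ gives $W(P^{1/2}N)\ge r(P)$, so $h_W\ge h_V$. Integrating the inequality $r(P)\le h_V(A)+\frac12\operatorname{Tr}(AP)$ along a feasible martingale gives $W(\xi)\le h_V(A)+\frac12\mathbb E\langle A\xi,\xi\rangle$. So $h_W\le h_V$.

*Step 4: the two inequalities.* Running a martingale in time $s$ instead of $1$ multiplies its payoff by $\sqrt s$. Hence, given the past, the part of a Brownian martingale $X$ on $[\frac{k-1}n,\frac kn]$ earns at most $n^{-1/2}W([\![X_{k/n}\mid\mathcal F^B_{(k-1)/n}]\!])$. Summing over $k$ gives $W\le W_n^+$.

Conversely, let $(L_k,\mathcal F_k)$ be feasible for $W_n^-(\mu)$, and let $0<\lambda<1$. We draw its successive atoms in continuous time. Suppose the atom of $\mathcal F_{k-1}$ is known at time $(k-1)/n$, and let $\nu$ be the conditional law of $L_k-L_{k-1}$. Take a Brownian martingale $M$ with $[\![M_1]\!]\preceq\nu$ and $\Pi(M)\ge W(\nu)-\lambda$. Couple it with the next atom so that $\mathbb E[L_k-L_{k-1}\mid M]=M_1$.

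Run $L_{k-1}+M$ in time $(1-\lambda)/n$. Then draw the next atom, conditionally on $M$, as a function of a fresh Brownian increment over the remaining time $\lambda/n$. During that time let the process be the conditional expectation of $L_k$. The resulting martingale is feasible in (1). As $r\ge0$, its payoff is at least $\sqrt{(1-\lambda)/n}\,(\Psi_n[W](L)-n\lambda)$. Let $\lambda\to0$. □

### 3.2. Comparison of two discrete problems

**Proposition 3.2.** *Let $V$ and $\widetilde V$ be admissible with the same $p$ and $\gamma$. If $h_V\le h_{\widetilde V}$, then*
$$V_n^+(\mu)\le\widetilde V_n^-(\mu)+C_d\,\gamma\,\|\mu\|_2\,n^{-(2-p)/4}.$$

We use the parameters
$$\varepsilon=n^{-1/2},\qquad\delta=n^{-(2-p)/4},\qquad K=\delta^2/\varepsilon=\varepsilon^{1-p}\ge1.$$
They satisfy $K^{-(q-2)/2}=\delta$. The following lemma, proved in Section 5.1, shows that (4) is stable when the quadratic cost is replaced by a nearly quadratic one. It needs no bound on the matrix $A_0$.

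**Lemma 3.3.** *Let $V$ be admissible with $\gamma=1$. Let $A_0\ge0$, and let $b$ be a convex function such that*
$$\tfrac12e^{-\delta|w|/K}\langle A_0w,w\rangle\le b(w)\le\tfrac12e^{\delta|w|/K}\langle A_0w,w\rangle\qquad(w\in\mathbb R^d). \tag{7}$$
*Let $a>0$ and $A=A_0+2(a+5)\delta\,\mathrm{Id}$.*

*(i) Some bounded $\xi\in L_0^2$ satisfies $V(\xi)-\mathbb Eb(\xi)-a\delta\,\mathbb E|\xi|^2\ge h_V(A)-\delta$.*

*(ii) Every $\xi\in L_0^2$ satisfies $V(\xi)-\mathbb Eb(\xi)-(a+9)\delta\,\mathbb E|\xi|^2\le h_V(A)+2\delta$.*

*Proof of Proposition 3.2.* By homogeneity, assume $\gamma=\|\mu\|_2=1$. Constants in this proof depend only on $d$. Let $\kappa$ be the probability density proportional to $\exp(-\sqrt{1+|y/\delta|^2})$. Then
$$\kappa(y+w)\le e^{|w|/\delta}\kappa(y),\qquad\int|D^2\kappa|\le C\delta^{-2},\qquad d_2(\mu*\kappa,\mu)\le C\delta. \tag{8}$$

*Step 1: a terminal cost.* Pair the signed measures having a finite second moment with the continuous functions of at most quadratic growth. For the resulting weak topology, $\Delta^2$ is closed and convex and carries the $d_2$-topology. By Lemma 2.2 and the Hahn–Banach theorem, there is a continuous $\psi$ of at most quadratic growth such that $\widetilde V_n^-(\nu)\le\nu(\psi)$ on $\Delta^2$, with a gap at most $\delta$ at $\nu=\mu*\kappa$. Testing on Dirac masses shows that $\psi\ge0$.

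Let $\phi$ be the convex envelope of $\psi$. If $\nu$ has finite support, $\nu(\phi)$ is an infimum of numbers $\nu'(\psi)$ with $\nu'\succeq\nu$. Lemma 2.2 therefore gives
$$\widetilde V_n^-(\nu)\le\nu(\phi)\ \text{ for finitely supported }\nu,\qquad(\mu*\kappa)(\phi)\le\widetilde V_n^-(\mu)+C\delta. \tag{9}$$

*Step 2: the value functions are almost convex.* Put $g_0=\phi+\delta|\cdot|^2$ and
$$g_{j+1}(x)=\inf_\xi\big\{\mathbb Eg_j(x+\varepsilon\xi)-\varepsilon^2\widetilde V(\xi)\big\}, \tag{10}$$
where $\xi$ is centered and takes finitely many values. These functions are upper semicontinuous. We have
$$|\widetilde V(\xi)|\le\|\xi\|_2\le\delta\,\mathbb E|\xi|^2+\frac1{4\delta}. \tag{11}$$
Together with the convexity of $\phi$, this gives $0\le g_0-g_1\le\varepsilon^2/(4\delta)$. The recursion is monotone and commutes with the addition of constants. Hence $0\le g_j-g_{j+1}\le\varepsilon^2/(4\delta)$ for all $j$.

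By iteration, $g_n(x)$ is an infimum of quantities $\mathbb Eg_0(L_n)-\varepsilon\Psi_n[\widetilde V](L)$ over martingales with finite filtrations. By (9), $0\le g_n\le g_j\le g_0$ for $j\le n$.

Let $\hat g_j=g_j+\delta|\cdot|^2$. From (10) and (11),
$$\mathbb E\hat g_j(x+\varepsilon\xi)\ge\hat g_j(x)-\frac{\varepsilon^2}{2\delta}.$$
So the convex envelope $\chi_j$ of $\hat g_j$ satisfies $0\le\hat g_j-\chi_j\le\varepsilon^2/(2\delta)$. Put $G_j=g_j*\kappa$. Since $\varepsilon^2\delta^{-3}=\delta K^{-2}\le\delta$, (8) yields a constant $a=a(d)>0$ with
$$|D^2(G_j-\chi_j*\kappa)|\le2a\delta. \tag{12}$$

*Step 3: replacing $\widetilde V$ by $V$.* Fix $x$ and $j<n$. Let $\chi=\chi_j*\kappa$ and $A_0=D^2\chi(x)$. The Hessian of $\chi_j$ is a nonnegative matrix-valued measure, so (8) gives
$$e^{-|w|/\delta}A_0\le D^2\chi(x+w)\le e^{|w|/\delta}A_0.$$
As $\varepsilon/\delta=\delta/K$, the convex function
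$$b(w)=\varepsilon^{-2}\big(\chi(x+\varepsilon w)-\chi(x)-\varepsilon\langle\nabla\chi(x),w\rangle\big)$$
satisfies (7). By (12), for all $\xi\in L_0^2$,
$$\big|\varepsilon^{-2}\big(\mathbb EG_j(x+\varepsilon\xi)-G_j(x)\big)-\mathbb Eb(\xi)\big|\le a\delta\,\mathbb E|\xi|^2. \tag{13}$$

Convolving (10) with $\kappa$ gives $G_{j+1}(x)\le\mathbb EG_j(x+\varepsilon\xi)-\varepsilon^2\widetilde V(\xi)$ for finitely valued centered $\xi$. By approximation this holds for bounded centered $\xi$. Lemma 3.3(i) for $\widetilde V$, together with (13), now implies
$$\varepsilon^{-2}\big(G_j(x)-G_{j+1}(x)\big)\ge h_{\widetilde V}(A)-\delta\ge h_V(A)-\delta.$$
Combine this with Lemma 3.3(ii) for $V$ and with (13). For every $\xi\in L_0^2$ we obtain
$$\varepsilon^2V(\xi)\le\mathbb EG_j(x+\varepsilon\xi)-G_{j+1}(x)+(2a+9)\delta\,\mathbb E|\varepsilon\xi|^2+3\delta\varepsilon^2. \tag{14}$$

*Step 4: summation.* Let $L$ be feasible for $V_n^+(\mu)$. Apply (14) conditionally on $\mathcal F_{k-1}$, with $j=n-k$, $x=L_{k-1}$ and $\varepsilon\xi=L_k-L_{k-1}$. Summing over $k$ gives
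$$\varepsilon\Psi_n[V](L)\le\mathbb EG_0(L_n)-\mathbb EG_n(L_0)+C\delta.$$
Here $G_n\ge0$ and $G_0$ is convex. The right-hand side is therefore at most $(\mu*\kappa)(g_0)+C\delta$, which is at most $\widetilde V_n^-(\mu)+C\delta$ by (9). □

*Proof of Theorem 1.1.* Let $\Delta_n=C_d\sqrt q\,\gamma\|\mu\|_2\,n^{-(2-p)/4}$ with $C_d$ large. By Proposition 3.1, Proposition 3.2 applies to both pairs $(V,W)$ and $(W,V)$. With (5), for $n\ge2$,
$$V_n\le V_n^+\le W_n^-+\Delta_n\le W+\Delta_n,$$
$$W\le W_{n-1}^+\le V_{n-1}^-+\Delta_{n-1}\le V_n+2\gamma\|\mu\|_2\,n^{-1/2}+\Delta_{n-1}.$$
For $n=1$, both $V_1(\mu)$ and $W(\mu)$ lie in $[0,\gamma\|\mu\|_2]$. □

### 3.3. The role of A5

*Proof of Proposition 1.3.* By A4, $r$ is concave. By Lemma 2.1 it is continuous and nondecreasing. Jensen's inequality in (1) then gives $W(\nu)\le r(\operatorname{cov}\nu)$, with equality for Gaussian $\nu$.

Each function $X\mapsto\mathcal C([\![X]\!],\nu)$ is convex on $L^2$, so the assumed formula makes $W$ convex on $L^2$. Any pair $(X,X')$ can be replaced by a Gaussian pair with the same joint covariance. It follows that $X\mapsto r(\operatorname{cov}X)$ is convex, which implies A5.

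For $d=2$, let $V(\xi)=m_1+m_2+\min(m_1,m_2)$, where $m_i=\mathbb E|\xi_i|$. This functional satisfies A1–A4. Let $s$ be a fair sign. Then $r(\operatorname{cov}X)$ equals $2$ at $X=(2s,0)$ and at $X=(0,2s)$, but equals $3$ at their midpoint. □

## 4. The optimal rate for maximal covariance functionals

In this section $V$ has the form (3), and is therefore admissible. Until Section 4.3 we assume, as we may, that $2<q\le4$. Constants may depend on $I$ and $q$.

### 4.1. The dual problem

Let $J$ be the weakly closed convex hull of $I$, and let $\Gamma_I=\{\operatorname{cov}\nu:\nu\in J\}$. Both sets are compact and convex. Let $Q$ be the set of laws of $Z_1$, where $Z$ is a continuous martingale with $Z_0=0$ and absolutely continuous bracket satisfying $d\langle Z\rangle_s/ds\in\Gamma_I$.

The set $Q$ is compact and convex by [11, Lemma 3.3], whose proof applies to any compact convex set of covariances. Its elements are uniformly sub-Gaussian, and their covariances fill exactly $\Gamma_I$. We use the standard dynamic programming principle (see [7, 8]): the operators
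$$P_su(z)\triangleq\sup_{\nu\in Q}\int u(z+\sqrt s\,y)\,\nu(dy)$$
satisfy $P_{s+t}=P_sP_t$ on Lipschitz functions. Put $w(\mu)=\sup_{\nu\in Q}\mathcal C(\mu,\nu)$.

For a finite set $F\subset\mathbb R^d$ and $f\in\mathbb R^F$, let $u_f(z)=\max_{x\in F}(\langle x,z\rangle-f(x))$.

**Lemma 4.1.** *Let $\mathcal A\subset\Delta^2$ be nonempty and convex, with bounded second moments. If $\mu$ has finite support $F$, then*
$$\sup_{\nu\in\mathcal A}\mathcal C(\mu,\nu)=\inf_{f\in\mathbb R^F}\Big\{\mu(f)+\sup_{\nu\in\mathcal A}\nu(u_f)\Big\}.$$

*Proof.* The function $\Phi(\pi)=\sup_{\mathcal A}\mathcal C(\pi,\nu)$ is finite and concave on the simplex of laws on $F$. It satisfies $\sup_\pi(\Phi(\pi)-\pi(f))=\sup_{\mathcal A}\nu(u_f)$. It has a supergradient at the relative interior point $\mu$, which gives the formula. □

Let $\Theta$ have density proportional to $(1+|y|^2)^{-(d+q)/2}$, and put $Y=2\Theta+N$ with independent summands. The Student vector $\Theta$ has the law of a standard Gaussian vector divided by the square root of an independent $\chi_q^2$ variable. Consequently
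$$Y\sim\sqrt\tau\,N,\qquad\tau\ge1\text{ independent of }N,\qquad\mathbb P(\tau>x)\le Cx^{-q/2}. \tag{15}$$

For a set $T$ of centered laws, a *$T$-walk* is an adapted process with $S_0=0$ and $[\![S_k-S_{k-1}\mid\mathcal F_{k-1}]\!]\in T$. Put
$$\mathcal S_Tu(z)=\sup_{\nu\in T}\int u(z+y)\,\nu(dy).$$
For $T\in\{J,Q\}$ and $t\ge0$, define
$$v_n^T(\mu,t)\triangleq\sup\mathbb E\langle L,tY+S_n\rangle,\qquad v_n^T(\mu)\triangleq v_n^T(\mu,0).$$
The supremum is over all couplings of $L\sim\mu$, an $\mathcal F_0$-measurable copy of $Y$, and a $T$-walk. It is a convex function of $t$.

For Lipschitz $u$, backward induction gives $\sup\mathbb Eu(tY+S_n)=\mathbb E\,\mathcal S_T^nu(tY)$; nearly optimal increment laws can be chosen piecewise constant in the position. So for finitely supported $\mu$, Lemma 4.1 yields
$$v_n^T(\mu,t)=\inf_f\big\{\mu(f)+\mathbb E\,\mathcal S_T^nu_f(tY)\big\}. \tag{16}$$
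Since $\mathcal S_Q^n=P_n$, we get in particular $v_n^Q(\mu)=\sqrt n\,w(\mu)$.

**Lemma 4.2.** *For finitely supported $\mu$, $\ \sqrt n\,V_n^+(\mu)\le v_n^J(\mu)\le\sqrt n\,V_n^-(\mu)$.*

*Proof.* Let $\phi_j$ be the Fenchel transform of $\mathcal S_J^ju_f$. It is bounded on the convex hull of $F$. If $\xi$ is centered and $[\![\zeta]\!]\in I$, then
$$\langle x,z\rangle+\mathbb E\langle\xi,\zeta\rangle=\mathbb E\langle x+\xi,z+\zeta\rangle\le\mathbb E\phi_j(x+\xi)+\mathcal S_J^{j+1}u_f(z).$$
Thus $\phi_{j+1}(x)+V(\xi)\le\mathbb E\phi_j(x+\xi)$. Along a feasible martingale,
$$\Psi_n[V](L)\le\mathbb E\phi_0(L_n)-\mathbb E\phi_n(L_0)\le\mu(f)+\mathcal S_J^nu_f(0).$$
By (16), this proves the first inequality.

Let $I_0$ consist of the finitely supported laws dominated by some element of $I$. Then $\mathcal C(\cdot,\nu)\le V$ for $\nu\in I_0$, and $\mathcal S_{I_0}=\mathcal S_J$ on convex Lipschitz functions. By Lemma 4.1, $v_n^J(\mu)$ is therefore also the supremum of $\mathbb E\langle L,S_n\rangle$ over $I_0$-walks with finite filtrations. For such a walk, put $L_k=\mathbb E[L\mid\mathcal F_k]$. Then
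$$\mathbb E\langle L,S_n\rangle=\sum_k\mathbb E\langle L_k-L_{k-1},S_k-S_{k-1}\rangle\le\Psi_n[V]((L_k)).\qquad\square$$

### 4.2. Comparison of walks with the same covariances

We shall prove that, for finitely supported $\mu$,
$$|v_n^J(\mu)-v_n^Q(\mu)|\le C\sqrt n\,\eta_q(n)\,\|\mu\|_2. \tag{17}$$
All laws in $J$ and $Q$ are carried by the range of a matrix of maximal rank in $\Gamma_I$. If that range is $\{0\}$, then (17) is trivial. Otherwise we project $L$ onto it and change coordinates linearly. In proving (17) we may thus assume that $\mathrm{Id}\in\Gamma_I$.

For a convex Lipschitz function $u$, define
$$U(z,\Sigma,\rho)\triangleq\mathbb Eu(z+\rho\Theta+\Sigma^{1/2}N),$$
where $\Sigma$ is symmetric, $|\Sigma-\mathrm{Id}|\le3/4$ and $1\le\rho\le2$. By Jensen's inequality, $U\ge u$. The next two lemmas are proved in Sections 5.2 and 5.3. The first exchanges two increments by moving $\Sigma$ and $\rho$. The second bounds the cost of the regularization.

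**Lemma 4.3.** *There is $C_1=C_1(d,q)$ with the following property. Let $X,X'$ be centered, with equal covariances and $\mathbb E|X|^q,\mathbb E|X'|^q\le\alpha\le1$. There is a symmetric matrix $H$, a Borel function of $X$ and of the two laws, such that*
$$|H|\le\tfrac14,\qquad|\mathbb EH|+\mathbb E|H|^2\le C_1\alpha,$$
*and*
$$\mathbb EU(z+X,\Sigma+H,\rho)\le\mathbb EU(z+X',\Sigma,\rho+C_1\alpha)$$
*for all convex Lipschitz $u$, all $z$, all $|\Sigma-\mathrm{Id}|\le1/2$ and all $1\le\rho\le2-C_1\alpha$.*

**Lemma 4.4.** *Assume $\mathrm{Id}\in\Gamma_I$. For each $C_0>0$ there is $C$ such that, for all $n$ and all finitely supported $\mu$,*
$$v_n^Q(\mu,C_0n^{1/q})\le v_n^Q(\mu)+C\sqrt n\,\eta_q(n)\,\|\mu\|_2.$$

Let $(T,T')$ be $(J,Q)$ or $(Q,J)$. Denote by $e_n(T,T')$ the least $e\ge0$ such that
$$v_m^T(\pi)\le v_m^{T'}(\pi)+e\|\pi\|_2$$
for all $m\le n$ and all finitely supported $\pi$. It is finite, since $0\le v_m^T(\pi)\le C\sqrt m\,\|\pi\|_2$.

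**Proposition 4.5.** *There is $C_0$ such that, with $t_n=C_0n^{1/q}$, every finitely supported $\mu$ satisfies*
$$v_n^T(\mu,t)\le v_n^{T'}(\mu,t)+e_n(T,T')\|\mu\|_2\qquad(t\ge0), \tag{18}$$
$$v_n^T(\mu)\le v_n^{T'}(\mu,t_n)+\tfrac12e_n(T,T')\|\mu\|_2. \tag{19}$$

*Proof.* Write $e_n=e_n(T,T')$. Let $(L,Y,S)$ be feasible for $v_n^T(\mu,t)$, let $\sigma\le n$ be a stopping time, and put $\pi=[\![L\mid\mathcal F_\sigma]\!]$. Given $\mathcal F_\sigma$, the remaining increments form a $T$-walk. Hence
$$\mathbb E[\langle L,S_n-S_\sigma\rangle\mid\mathcal F_\sigma]\le v_{n-\sigma}^{T'}(\pi)+e_n\|\pi\|_2\mathbf 1_{\sigma<n}.$$
For every $z$, the definition of $u_f$ gives
$$\pi(\langle\cdot,z\rangle)+v_m^{T'}(\pi)\le\pi(f)+\mathcal S_{T'}^mu_f(z).$$
Take $z=tY+S_\sigma$ and use the Cauchy–Schwarz inequality:
$$\mathbb E\langle L,tY+S_n\rangle\le\mu(f)+\mathbb E\,\mathcal S_{T'}^{n-\sigma}u_f(tY+S_\sigma)+e_n\|\mu\|_2\,\mathbb P(\sigma<n)^{1/2}. \tag{20}$$
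With $\sigma=0$, this and (16) prove (18).

For (19), put $u_j(z)=\mathcal S_{T'}^ju_f(t_nz)$, and let $U_j$ be the regularization of $u_j$. Let $\alpha=t_n^{-q}\sup_{\nu\in J\cup Q}\|\nu\|_q^q$. The number $n\alpha$ does not depend on $n$, and it tends to $0$ as $C_0\to\infty$. Take $C_0$ so large that $\alpha\le1$ and $C_1n\alpha\le1$.

The continuous surjection $\operatorname{cov}:T'\to\Gamma_I$ between compact metric spaces has a Borel section. Given $\mathcal F_{k-1}$, use it to choose a law in $T'$ with the conditional covariance of $S_k-S_{k-1}$. Apply Lemma 4.3 conditionally, with $X=(S_k-S_{k-1})/t_n$ and with $t_nX'$ distributed according to the chosen law. This gives an $\mathcal F_k$-measurable matrix $H_k$. Set
$$\Sigma_k=\mathrm{Id}+\sum_{j\le k}H_j,\qquad\rho_k=2-C_1\alpha k,\qquad\sigma=n\wedge\min\{k:|\Sigma_k-\mathrm{Id}|>\tfrac12\}.$$
Then $|\Sigma_k-\mathrm{Id}|\le3/4$ for $k\le\sigma$. Doob's decomposition and Doob's inequality give
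$$\mathbb E\max_k|\Sigma_k-\mathrm{Id}|\le C_1n\alpha+2\sqrt{C_1n\alpha}.$$
After enlarging $C_0$, we have $\mathbb P(\sigma<n)\le1/4$.

Since $\mathbb Eu_j(\cdot+X')\le u_{j+1}$, we also have $\mathbb EU_j(z+X',\Sigma,\rho)\le U_{j+1}(z,\Sigma,\rho)$. Lemma 4.3 thus shows that $U_{n-k}(S_k/t_n,\Sigma_k,\rho_k)$, stopped at $\sigma$, is a supermartingale. As $u_j\le U_j$,
$$\mathbb E\,\mathcal S_{T'}^{n-\sigma}u_f(S_\sigma)\le U_n(0,\mathrm{Id},2)=\mathbb E\,\mathcal S_{T'}^nu_f(t_nY).$$
Insert this in (20) with $t=0$ and minimize over $f$, using (16). □

*Proof of Theorem 1.2(i).* Put $b_n=\sqrt n\,\eta_q(n)$, and note that $b_m\le Cb_n$ for $m\le n$. Apply (19) and Lemma 4.4 at each horizon $m\le n$. This gives
$$e_n(J,Q)\le Cb_n+\tfrac12e_n(J,Q),$$
so $e_n(J,Q)\le Cb_n$.

For the other direction, let $m\le n$. By (18) and Lemma 4.4,
$$v_m^J(\mu,4t_m)\le v_m^Q(\mu)+Cb_n\|\mu\|_2.$$
By convexity in $t$, $v_m^J(\mu,t_m)\le\frac34v_m^J(\mu)+\frac14v_m^J(\mu,4t_m)$. So (19) for the pair $(Q,J)$ gives
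$$\tfrac34\big(v_m^Q(\mu)-v_m^J(\mu)\big)\le\big(Cb_n+\tfrac12e_n(Q,J)\big)\|\mu\|_2.$$
Hence $\frac34e_n(Q,J)\le Cb_n+\frac12e_n(Q,J)$, and (17) follows.

By Lemma 4.2,
$$V_n^+(\mu)\le w(\mu)+C\eta_q(n)\|\mu\|_2,\qquad V_n^-(\mu)\ge w(\mu)-C\eta_q(n)\|\mu\|_2.$$
These inequalities extend to $\Delta^2$ by $d_2$-continuity. By (5), $|V_n(\mu)-w(\mu)|\le C\eta_q(n)\|\mu\|_2$. Finally, Theorem 1.1 identifies $w$ with $W$. □

**Remark 4.6.** Assume A1–A5 with $p>1$. By [11, Proposition 2.4], $V$ is bounded above by the functional (3) with $I=\{\nu\in\Delta_0^2:\operatorname{cov}\nu\in\Gamma,\ \|\nu\|_q\le2\gamma\}$. For this set $\Gamma_I\subset\Gamma$, so its function $w$ is at most the right-hand side of (2). Therefore $V_n(\mu)\le W(\mu)+C\eta_q(n)\|\mu\|_2$.

### 4.3. Optimality

*Proof of Theorem 1.2(ii).* The given set $I$ is closed and convex, so $V$ is concave on $\Delta^2$. Moreover $W=w$, and every $\nu\in Q$ satisfies
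$$\int e^{\lambda y_1}\nu(dy)\le e^{\lambda^2/2}\qquad(\lambda\in\mathbb R). \tag{21}$$

Let $\zeta_1,\dots,\zeta_n$ be independent with a common finitely supported law in $I$, and put $S=n^{-1/2}\sum_k\zeta_k$. For a differentiable convex $u$, set $L=\nabla u(S)$, $\mu=[\![L]\!]$ and $L_k=\mathbb E[L\mid\zeta_1,\dots,\zeta_k]$. By concavity of $V$,
$$\sqrt n\,V_n(\mu)\ge\sum_k\mathbb EV([\![L_k\mid\zeta_1,\dots,\zeta_{k-1}]\!])\ge\sum_k\mathbb E\langle L_k,\zeta_k\rangle=\sqrt n\,\mathbb E\langle L,S\rangle.$$
We have $\langle L,S-z\rangle\ge u(S)-u(z)$ for all $z$. It follows that
$$V_n(\mu)-W(\mu)\ge\mathbb Eu(S)-\sup_{\nu\in Q}\nu(u). \tag{22}$$
Both examples below are carried by the first coordinate axis. By homogeneity, it suffices to bound the ratio of (22) to $\|\mu\|_2$ from below.

*Case $q\ge4$.* Let $\zeta_k$ equal $2$ with probability $1/5$ and $-1/2$ with probability $4/5$. Its first three moments are $0$, $1$ and $3/2$. Take $u(z)=e^{z_1}$. Then
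$$\mathbb Eu(S)=\exp\Big(\frac12+\frac1{4\sqrt n}+O(1/n)\Big),$$
and $\|\mu\|_2^2=\mathbb Eu(2S)$ is bounded. By (21), the ratio is at least $cn^{-1/2}$ for large $n$.

*Case $q<4$.* Put $\ell=2\sqrt{\log n}$ and $R=2\ell\sqrt n$. Let $\zeta_k$ take each of the values $\pm R$ with probability $R^{-q}/2$, and the value $0$ otherwise. Take $u(z)=(z_1-\ell)_+^2$.

By (21), $\sup_Q\nu(u)\le2e^{-\ell^2/2}=2n^{-2}$. Considering the event that exactly one step is nonzero and that it is positive, we get for large $n$
$$\mathbb Eu(S)\ge\tfrac14nR^{-q}\ell^2\ge c\,\eta_q(n)^2.$$
This dominates $n^{-2}$. Since $\|\mu\|_2=2(\mathbb Eu(S))^{1/2}$, the ratio is at least $c\,\eta_q(n)$. □

## 5. Appendix: technical proofs

### 5.1. Proof of Lemma 3.3

We use the inequality $e^x\le1+2x$ for $0\le x\le1$.

*(i)* Let $\xi$ be the maximizer for $h_V(A)$ given by Lemma 2.1. The event $E=\{|A\xi|\le2K\}$ satisfies $\mathbb P(E^c)\le K^{-q}$. Put $\xi'=\xi\mathbf 1_E-\mathbb E[\xi\mathbf 1_E]$. Then $\operatorname{cov}\xi'\le\operatorname{cov}\xi$. By Hölder's inequality,
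$$|V(\xi)-V(\xi')|\le2\|\xi\mathbf 1_{E^c}\|_p\le2\|\xi\|_2K^{-(q-2)/2}\le\delta\,\mathbb E|\xi|^2+\delta.$$
We have $|A\xi'|\le4K$. Hence $\delta|\xi'|/K\le1$ and $\langle A_0\xi',\xi'\rangle\le4K|\xi'|$. By (7),
$$b(\xi')\le\tfrac12\langle A_0\xi',\xi'\rangle+4\delta|\xi'|^2.$$
Therefore
$$V(\xi')-\mathbb Eb(\xi')-a\delta\,\mathbb E|\xi'|^2\ge V(\xi)-\tfrac12\mathbb E\langle A_0\xi,\xi\rangle-(a+5)\delta\,\mathbb E|\xi|^2-\delta=h_V(A)-\delta.$$

*(ii)* For any square-integrable $\zeta$, Hölder's inequality and the relation $K^{(q-2)/2}\delta=1$ give
$$\|\zeta\|_p\le(K\,\mathbb E|\zeta|)^{1-2/q}(\delta\,\mathbb E|\zeta|^2)^{1/q}\delta^{1/q}\le K\,\mathbb E|\zeta|+\delta\,\mathbb E|\zeta|^2+\delta. \tag{23}$$

Put $\beta=b+(a+9)\delta|\cdot|^2$. Pointwise, let $\xi_1$ be the unique minimizer of $y\mapsto\beta(y)+2K|\xi-y|$, and let $\xi_2=\xi-\xi_1$. Strong convexity, applied at $y=\xi$, gives
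$$\beta(\xi)\ge\beta(\xi_1)+2K|\xi_2|+2\delta|\xi_2|^2. \tag{24}$$
Comparison with $y=0$ gives $\beta(\xi_1)\le2K|\xi_1|$, and hence $\delta|\xi_1|/K\le1$. By (7),
$$\tfrac12\langle A_0\xi_1,\xi_1\rangle\le(1+2\delta|\xi_1|/K)\,b(\xi_1)\le b(\xi_1)+4\delta|\xi_1|^2.$$
Thus $\frac12\langle A\xi_1,\xi_1\rangle\le\beta(\xi_1)$. Centering decreases the expectation of this quadratic form, so $V(\xi_1)\le h_V(A)+\mathbb E\beta(\xi_1)$. By (23) and (24),
$$V(\xi)\le V(\xi_1)+2\|\xi_2\|_p\le h_V(A)+\mathbb E\beta(\xi)+2\delta.\qquad\square$$

### 5.2. Proof of Lemma 4.3

*Step 1: the matrix $H$.* Put $m=\mathbb E[X^{\otimes3}\mathbf 1_{|X|\le1}]$. Let $\Lambda_0X$ be the entrywise $L^2$-projection of $XX^T\mathbf 1_{|X|\le1}$ onto the linear functions of $X$. Since $q\le4$,
$$\mathbb E[X\otimes\Lambda_0X]=m,\qquad\mathbb E|\Lambda_0X|^2\le\mathbb E[|X|^4\mathbf 1_{|X|\le1}]\le\alpha.$$
Define $m'$ and $\Lambda_0'$ in the same way from $X'$. Using pseudo-inverses of the covariance, these linear maps are Borel functions of the laws. Put $\Lambda=(\Lambda_0'-\Lambda_0)/3$. As $X$ and $X'$ have the same covariance,
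$$\mathbb E[X\otimes\Lambda X]=\tfrac13(m'-m),\qquad\mathbb E|\Lambda X|^2\le\alpha.$$

Let $H=\Lambda X$ on the event $\{|X|\le1,\ |\Lambda X|\le1/4\}$, and $H=0$ elsewhere. Outside this event,
$$\max(1,|X|)\,|\Lambda X|\le|X|^2\mathbf 1_{|X|>1}+4|\Lambda X|^2.$$
It follows that
$$\mathbb E|H|^2\le\alpha,\qquad|\mathbb EH|\le5\alpha,\qquad\big|\mathbb E[X\otimes H]-\tfrac13(m'-m)\big|\le5\alpha. \tag{25}$$

*Step 2: estimates on $U$.* By uniform approximation we may take $u$ smooth. Put
$$\omega(y)=(1+|y|^2)^{-(d+q-2)/2},\qquad\Omega=\omega*\Delta u.$$
The function $\omega$ is integrable and satisfies
$$\omega(y+x)\le C(1+|x|)^{d+q}\omega(y),\qquad\omega*\omega\le C\omega.$$
The integrals of $\Delta u\ge0$ over unit balls are uniformly bounded, so $\Omega$ is finite. Moreover $\Omega(z+x)$ is comparable to $\Omega(z)$ for $|x|\le2$.

The density of $\rho\Theta+\Sigma^{1/2}N$ and its first two derivatives are bounded by $C\omega$. Convexity gives $|D^2u|\le\Delta u$. Hence the spatial derivatives of $U$ satisfy
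$$|D^jU(z+x,\Sigma,\rho)|\le C\,\Omega(z)\qquad(2\le j\le4,\ |x|\le1). \tag{26}$$

The product of $y$ with the density of $\Theta$ is a negative multiple of $\nabla\omega(y)$. For smooth convex Lipschitz $g$, integration by parts therefore gives
$$\frac d{d\rho}\mathbb Eg(z+\rho\Theta)=c\rho\int\Delta g(z+\rho y)\,\omega(y)\,dy. \tag{27}$$
Apply this to translates of $u$, and use $\omega(y/\rho)\ge\omega(y)$. We obtain
$$\partial_\rho U(z,\Sigma,\rho)\ge c\,\mathbb E\,\Omega(z+\Sigma^{1/2}N)\ge c\,\Omega(z). \tag{28}$$

Now fix $(z,\Sigma,\rho)$; below, $U$ and its derivatives are evaluated at this point unless indicated otherwise. The function $b(x)=U(z+x,\Sigma,\rho)-U-DU[x]$ is nonnegative and convex. The convex function $s\mapsto\mathbb Eb(s\Theta)$ vanishes at $0$, so its value at $1$ is at most its derivative there. By (26) and (27),
$$\mathbb Eb(\Theta)\le C(\omega*\Omega)(z)\le C\,\Omega(z).$$
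For $|x|\ge1$, $b(x)$ is at most the average of $b$ over the ball of center $x$ and radius $|x|$. On that ball the density of $\Theta$ is at least $c|x|^{-d-q}$. So $b(x)\le C|x|^q\Omega(z)$. Combining this with Taylor's formula and (26), we get for every $x$
$$U(z+x,\Sigma,\rho)=U+DU[x]+\tfrac12D^2U[x^{\otimes2}]+\tfrac16D^3U[x^{\otimes3}]\mathbf 1_{|x|\le1}+O(|x|^q\Omega(z)). \tag{29}$$

By the heat equation, the derivative of $U$ with respect to $\Sigma$ in the direction $H$ is $\frac12D^2U[H]$. For $|x|\le1$, $|H|\le1/4$ and $|\Sigma-\mathrm{Id}|\le1/2$, (26) then gives
$$U(z+x,\Sigma+H,\rho)-U(z+x,\Sigma,\rho)=\tfrac12D^2U[H]+\tfrac12D^3U[x\otimes H]+O\big((|x|^4+|H|^2)\Omega(z)\big). \tag{30}$$

*Step 3: conclusion.* Take expectations in (29) and (30), recalling that $H=0$ when $|X|>1$. The first two moments of $X$ and $X'$ agree. By (25),
$$\mathbb EU(z+X,\Sigma+H,\rho)-\mathbb EU(z+X',\Sigma,\rho)=\tfrac16D^3U\big[m-m'+3\mathbb E[X\otimes H]\big]+O(\alpha\Omega(z))\le C\alpha\,\Omega(z).$$
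Since $\mathbb P(|X'|\le2)\ge3/4$, (28) gives $\partial_\rho\mathbb EU(z+X',\Sigma,\rho)\ge c\,\Omega(z)$ on $[1,2]$. For $C_1$ large, increasing $\rho$ by $C_1\alpha$ absorbs the error. □

### 5.3. Proof of Lemma 4.4

Put $t=C_0n^{1/q}$ and $a=t^2/n=C_0^2n^{2/q-1}$. Only finitely many $n$ have $a>1/2$. For those, the bound $v_n^Q(\mu,t)\le v_n^Q(\mu)+t\|Y\|_2\|\mu\|_2$ suffices. Assume now that $a\le1/2$.

*Step 1: the noise becomes a random dilation.* By (15), the assumption $\mathrm{Id}\in\Gamma_I$ and the semigroup property,
$$\mathbb EP_nu(tY)\le\mathbb EP_{n+t^2\tau}u(0).$$
Hence (16) and Lemma 4.1 give
$$v_n^Q(\mu,t)\le\sqrt n\,\sup\mathbb E\langle L,\sqrt{1+a\tau}\,Z\rangle, \tag{31}$$
where the supremum is over triples $(L,\tau,Z)$ with $L\sim\mu$ and $[\![Z\mid\tau]\!]\in Q$.

Fix such a triple. Put $\theta=\min(1,a\tau)$ and define $D$ by
$$\sqrt{1+a\tau}\,Z=(1-\theta)Z+\theta D.$$
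Then $\mathbb E[D\mid\tau]=0$ and $|D|\le2\max(1,\sqrt{a\tau})|Z|$. Choose $\beta>0$ with $1+4\beta<q/2$, and set
$$\ell=\sqrt{\beta\log\tau},\qquad X=D\mathbf 1_{|D|\le\ell}-\mathbb E[D\mathbf 1_{|D|\le\ell}\mid\tau],\qquad Z'=(1-\theta)Z+\theta X.$$
Thus $\sqrt{1+a\tau}\,Z=Z'+\theta(D-X)$.

*Step 2: the truncated part.* Let $u\ge0$ be convex and Lipschitz with $u(0)=0$. Averaging over the unit ball centered at $x$ gives
$$u(x)\le Ce^{|x|^2}\mathbb Eu(N)\le Ce^{|x|^2}P_1u(0).$$
We have $e^{|X|^2}\le\tau^{4\beta}$, and $\mathbb E\tau^{1+4\beta}<\infty$ by (15). Therefore
$$\mathbb Eu(Z')\le\mathbb Eu(Z)+\mathbb E[\theta u(X)]\le(1+Ca)P_1u(0)\le P_{(1+Ca)^2}u(0).$$
The last step uses $\lambda u(y)\le u(\lambda y)$ for $\lambda\ge1$. All laws involved are centered. So, by adding affine functions, the inequality between the two extreme terms extends to every convex Lipschitz $u$. Lemma 4.1 gives
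$$\mathbb E\langle L,Z'\rangle\le(1+Ca)\,w(\mu)\le w(\mu)+Ca\|\mu\|_2. \tag{32}$$

*Step 3: the remainder.* The vector $D-X$ is the conditional centering of $D\mathbf 1_{|D|>\ell}$. Hence
$$\|\theta(D-X)\|_2^2\le\mathbb E[\theta^2|D|^2\mathbf 1_{|D|>\ell}].$$

On $\{a\tau\le1\}$, the sub-Gaussian bound on $Q$ gives $\mathbb E[|D|^2\mathbf 1_{|D|>\ell}\mid\tau]\le C\tau^{-c_0}$ for some $c_0>0$. Put $s=\min(2,(q+c_0)/2)$. This event contributes at most $Ca^s\,\mathbb E\tau^{s-c_0}\le Ca^s$.

On $\{a\tau>1\}$, we have $\ell\ge\ell_0\triangleq\sqrt{\beta|\log a|}$ and $|D|\le D^*\triangleq2\sqrt{a\tau}\,|Z|$. The conditional moments of $Z$ of order $2q$ are uniformly bounded, so (15) gives
$$\mathbb P(D^*>x)\le\mathbb E\min\big(1,C(a\tau/x^2)^q\big)\le Ca^{q/2}x^{-q}.$$
This event therefore contributes at most $Ca^{q/2}\ell_0^{2-q}$.

Combining these bounds with (31) and (32),
$$n^{-1/2}v_n^Q(\mu,t)\le w(\mu)+C\|\mu\|_2\Big(a+a^{s/2}+a^{q/4}|\log a|^{-(q-2)/4}\Big).$$
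If $q=4$, then $s=2$ and the bracket is $O(a)=O(n^{-1/2})$. If $q<4$, then $s>q/2$. The last term then dominates, and it has order $\eta_q(n)$. □

## References

[1] G. Barles and E. R. Jakobsen. On the convergence rate of approximation schemes for Hamilton–Jacobi–Bellman equations. *M2AN Math. Model. Numer. Anal.*, 36, 2002.

[2] T. Bonis. Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. *Probab. Theory Related Fields*, 178, 2020.

[3] T. Bonis. Improved rates of convergence for the multivariate central limit theorem in Wasserstein distance. arXiv:2305.14248.

[4] B. De Meyer. Repeated games, duality and the central limit theorem. *Math. Oper. Res.*, 21, 1996.

[5] B. De Meyer. The maximal variation of a bounded martingale and the central limit theorem. *Ann. Inst. H. Poincaré Probab. Statist.*, 34(1):49–59, 1998.

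[6] B. De Meyer. Price dynamics on a stock market with asymmetric information. *Games Econom. Behav.*, 69(1):42–71, 2010.

[7] L. Denis, M. Hu and S. Peng. Function spaces and capacity related to a sublinear expectation: application to G-Brownian motion paths. *Potential Anal.*, 34, 2011.

[8] Y. Dolinsky, M. Nutz and H. M. Soner. Weak approximation of G-expectations. *Stochastic Process. Appl.*, 122, 2012.

[9] X. Fang, Y. Koike and Z.-Y. Su. Martingale central limit theorems in $p$-Wasserstein distance. arXiv:2609.11557.

[10] X. Fang, S. Peng, Q.-M. Shao and Y. Song. Limit theorems with rate of convergence under sublinear expectations. *Bernoulli*, 25, 2019.

[11] F. Gensbittel. Covariance control problems of martingales arising from game theory. *SIAM J. Control Optim.*, 51(2):1152–1185, 2013. Statement numbers refer to the version entitled *Covariance control problems over martingales with fixed terminal distribution arising from game theory*.

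[12] S. Huang and G. Liang. A monotone scheme for G-equations with application to the explicit convergence rate of robust central limit theorem. arXiv:1904.07184.

[13] I. Karatzas and S. E. Shreve. *Brownian Motion and Stochastic Calculus*. Springer, 1991.

[14] N. V. Krylov. On the rate of convergence of finite-difference approximations for Bellman's equations. *St. Petersburg Math. J.*, 9, 1998.

[15] N. V. Krylov. On Shige Peng's central limit theorem. *Stochastic Process. Appl.*, 130(3):1426–1434, 2020.

[16] J.-F. Mertens and S. Zamir. The maximal variation of a bounded martingale. *Israel J. Math.*, 27:252–276, 1977.

[17] E. Rio. Upper bounds for minimal distances in the central limit theorem. *Ann. Inst. H. Poincaré Probab. Statist.*, 45, 2009.

[18] Y. Song. A Berry–Esseen bound of order $(1+\log n)/\sqrt n$ for Peng's central limit theorem. arXiv:2610.15419.
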